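# Value Iteration for Sensor Scheduling Is Asymptotically Periodic When Long Outages Are Possible

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear Gaussian plant is observed by scheduled sensors over a lossy network whose state is a controlled Markov chain. We study the unmodified value iteration for the average cost problem. We assume that the optimal cost is finite, the plant is controllable from its noise, the network is irreducible uniformly in the queries, and no schedule can exclude long runs of losses. We prove that the iterates converge to a periodic orbit, and that a concave, nondecreasing, continuous solution of the Bellman equation is determined by finitely many of its values. The iterates yield stable stationary schedules whose excess cost decays polynomially, or logarithmically if the plant has an eigenvalue on the unit circle. When the most reliable sensor is non-degenerate, the period is one, the solution is unique up to a constant, and the iterates converge at the same rate. Examples show that the period can be arbitrarily large, that uniqueness can fail, and that the rate need not be geometric.

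## I. Introduction

A controller that reads one sensor at a time over an unreliable network must choose its queries on the basis of the current error covariance. The resulting Markov decision process (MDP) has a continuous state space and an unbounded cost. Its transition laws have finite support and in general satisfy no minorization condition, so the usual convergence theory for value iteration does not apply. We first recall the relevant work.

*Intermittent measurements:* The existence of a critical loss rate for the Kalman filter was shown in [2]. Mo and Sinopoli [3] computed it for the systems they call non-degenerate, by analyzing measurements received at well separated times. We borrow both the notion and the device in Section V.

*Sensor scheduling:* The average cost problem without losses is treated by dynamic programming in [4]. Approximation of the optimal cost by periodic schedules is established in [5], [6].

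*Value iteration:* For finite MDPs the normalized iterates approach a periodic orbit [7], and they do so geometrically [8]. Akian and Gaubert [9] prove periodicity for finitely many states and arbitrary action sets, and show that a solution of the Bellman equation is determined by its values at the critical states. Periodicity can make rolling horizon policies suboptimal [10]. On general state spaces, convergence is proved in [11] under minorization and ergodicity hypotheses. Rates for relaxed and anchored variants of the algorithm in finite models appear in [12].

The closest work is that of Hmedi, Carroll and Arapostathis [1], whose model we adopt. Their Theorem 4.2 asserts that value iteration converges and that rolling horizon policies are asymptotically optimal. It gives no rate. It also relies on their Assumption 4.1, which asks that the sets reachable from any two states under the unknown optimal policy be at distance zero.

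In this work we replace that assumption by a condition on the network alone: arbitrarily long outages must be possible. This holds whenever all loss rates are positive. Together with the standing hypotheses of [1], it gives the following.

- Value iteration converges to a periodic orbit, with a period that depends only on the model. Concave, nondecreasing, continuous solutions of the Bellman equation are determined by their values on a finite set (Theorem 4.1).
- The iterates of order about $n$ yield a stable stationary policy with excess cost $O(n^{-\beta})$ for some $\beta>0$. The bound is $O(1/\log n)$ if the plant has an eigenvalue of modulus one (Theorem 4.1).
- Suppose that at one network state a non-degenerate sensor is more reliable than all others, in the sense of Assumption 5.1. Then the iterates themselves converge at this rate, as does the cost of the ordinary rolling horizon policy (Theorem 5.1). For a static network with distinct positive loss rates, non-degeneracy is generic if that sensor has at least two outputs.

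Neither the period nor the slow rate is an artifact of the proof. Theorems 4.2 and 5.2 below show that the convergence and uniqueness statements [1, Theorems 4.2 and 3.3] fail as stated. So does the geometric rate announced in the introduction of [1]. We do not treat networks in which the scheduler can bound the length of outages, and we do not optimize $\beta$ or the bound on the period.

The main new observation is that a long outage erases the past. After one, any policy satisfying a suitable drift inequality has a short sample path that ends near one of finitely many states. These states take the place of a finite state space.

Section II gives the model, and Section III treats the Bellman equation and outages. Section IV proves the main theorem, Section V the aperiodic case, and Section VI concludes.

### A. Notation

The cone of positive semidefinite $d\times d$ matrices is $\mathcal M_0^+$, with order $\preceq$, and $\|\cdot\|$ is the spectral norm. For a positive function $V$, let $\|g\|_V=\sup|g|/V$. We write $a\lesssim b$ or $a=O(b)$ when the implied constant depends only on the model and on the initial functions of the iterations considered.

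## II. System, Sensor, and Network Model

The plant is $X_{t+1}=AX_t+BU_t+DW_t$ in $\mathbb R^d$, where $W$ is standard Gaussian white noise. The network state $S_t$ and the query $Q_t$ lie in finite sets $\mathcal S$ and $\mathbb Q$. If $(S_t,Q_t)=(s,q)$, then $S_{t+1}$ has law $p_q(s,\cdot)$. Independently, the measurement
$$Y_{t+1}=C_{q,s}X_{t+1}+F_{q,s}W_{t+1}$$
is lost with probability $\lambda(s,q)\in[0,1)$. Here $F_{q,s}F_{q,s}^{\mathsf T}\succ0$ and $DF_{q,s}^{\mathsf T}=0$. The controller sees the network state and the losses. The running cost is $\mathscr R(s,q)+x^{\mathsf T}Rx+u^{\mathsf T}Mu$, with $\mathscr R\ge0$ and $R,M\succ0$.

For $r\ge1$, let $E_r$ be the real generalized eigenspace of $A$ for the eigenvalues of modulus $r$. Let $E_+$ be the sum of these spaces, and $E_-$ the stable subspace. We use coordinates in which $E_-$ and the $E_r$ are mutually orthogonal. Subscripts $\pm$ denote blocks, and $\operatorname{Tr}_r$ is the trace of the diagonal block on $E_r$.

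### A. Reduction to a scheduling problem

Let $(A,B)$ be stabilizable, let $\Pi^*\succ0$ solve the control Riccati equation, and put
$$\widetilde\Pi=R-\Pi^*+A^{\mathsf T}\Pi^*A\succeq0. \tag{1}$$
By the partial separation principle [1], [4], the average cost under the optimal linear feedback is $\operatorname{Tr}(\Pi^*DD^{\mathsf T})$ plus the average cost of the following MDP, which is our object of study.

Its state $Z_t\in\mathcal Z=\mathcal S\times\mathcal M_0^+$ consists of the network state and the error covariance. Its running cost is $c_q(s,\Sigma)=\mathscr R(s,q)+\operatorname{Tr}(\widetilde\Pi\Sigma)$. With $P=\Xi(\Sigma):=A\Sigma A^{\mathsf T}+DD^{\mathsf T}$, set
$$\mathcal T_{q,s}(\Sigma)=P-PC_{q,s}^{\mathsf T}\bigl(C_{q,s}PC_{q,s}^{\mathsf T}+F_{q,s}F_{q,s}^{\mathsf T}\bigr)^{-1}C_{q,s}P .$$
The transition kernel is
$$\widehat{\mathcal T}_qf(s,\Sigma)=\sum_{s'}p_q(s,s')\Bigl[(1-\lambda(s,q))f\bigl(s',\mathcal T_{q,s}(\Sigma)\bigr)+\lambda(s,q)f\bigl(s',\Xi(\Sigma)\bigr)\Bigr].$$

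A *rule* is a measurable map $q\colon\mathcal Z\to\mathbb Q$, and $J^q(z)$ is its long-run average cost from $z$. A Markov policy is a sequence of rules. Under such a policy, a *path* is a string of network states and loss indicators, and it is *feasible* if it has positive probability. There is $\pi_\circ\in(0,1)$, depending only on $p$ and $\lambda$, such that every feasible path of length $k$ has probability at least $\pi_\circ^k$.

The distance from $(s,\Sigma)$ to $(s',\Sigma')$ is $\|\Sigma-\Sigma'\|$ if $s=s'$, and is infinite otherwise. Let $\mathcal C$ be the class of real functions on $\mathcal Z$ that are continuous, concave and nondecreasing in $\Sigma$.

**Lemma 2.1.** Let $(A,D)$ be controllable.

(a) The class $\mathcal C$ is preserved by $\widehat{\mathcal T}_q$ and by finite minima.

(b) There is $\varepsilon_\circ>0$ such that every composition of at least $d$ of the maps $\Xi,\mathcal T_{q,s}$ takes values $\succeq\varepsilon_\circ I$. We write $\mathcal Z_\circ=\{(s,\Sigma):\Sigma\succeq\varepsilon_\circ I\}$.

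(c) Let $f\ge0$ be concave and nondecreasing. If $\Sigma'\preceq t\Sigma$ with $t\ge1$, then $f(s,\Sigma')\le tf(s,\Sigma)$. Consequently $f$ grows at most linearly, and
$$|f(z')-f(z)|\le\varepsilon_\circ^{-1}f(z)\operatorname{dist}(z,z') \tag{2}$$
for all $z,z'\in\mathcal Z_\circ$ with the same network state.

*Proof.* Part (a) is [1, Lemma 2.1]. Part (b) follows as in [1, Lemma 3.1]. A measurement update preserves the range of a covariance, so each of the finitely many $d$-fold compositions is positive definite at $0$, and all the maps are monotone. The first claim in (c) is concavity on the segment from $0$ to $t\Sigma$. For (2), apply it in both directions with $t=1+\|\Sigma-\Sigma'\|/\varepsilon_\circ$. ∎

## III. The Infinite Horizon Problem

### A. Hypotheses

The first assumption is that of [1], and is in force throughout.

**Assumption 3.1.**

(i) Some policy has finite average cost from some initial state.

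(ii) $(A,D)$ is controllable and $(A,B)$ is stabilizable.

(iii) There are $\vartheta>0$ and an irreducible stochastic matrix $\tilde p$ with $p_q\ge\vartheta\tilde p$ for all $q$.

**Assumption 3.2.** There is a nonempty set $\mathcal S_\circ\subset\mathcal S$ such that $\lambda(s,q)\,p_q(s,\mathcal S_\circ)>0$ for all $s\in\mathcal S_\circ$ and $q\in\mathbb Q$.

### B. The Bellman equation

Existence of a solution is due to [1], as is the use of concavity to prove it. We include a short proof because we need a drift inequality for the whole covariance, and $\widetilde\Pi$ may be singular.

**Theorem 3.1.** There are a constant $\varrho^*$ and a nonnegative $f^*\in\mathcal C$ with
$$f^*+\varrho^*=\min_q\{c_q+\widehat{\mathcal T}_qf^*\}. \tag{3}$$
Put $\Delta_q=c_q+\widehat{\mathcal T}_qf^*-f^*-\varrho^*\ge0$ and $V(s,\Sigma)=1+f^*(s,\Sigma)+\operatorname{Tr}(\Pi^*\Sigma)$. Then $V$ is comparable to $1+\|\Sigma\|$, and for some $\rho\in(0,1)$ and $b>0$,
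$$\widehat{\mathcal T}_qV\le\rho V+b+\Delta_q\qquad\text{for all }q. \tag{4}$$

*Proof.* Let $f_\alpha$ be the $\alpha$-discounted value function. It is an increasing limit of functions in $\mathcal C$. Put $m_\alpha=\min_sf_\alpha(s,0)$ and $h_\alpha=f_\alpha-m_\alpha\ge0$. By (i) and the Abelian inequality, $(1-\alpha)m_\alpha$ is bounded as $\alpha\nearrow1$.

Start an optimal policy at a state attaining $m_\alpha$. By (iii), each $s$ is reached by a feasible path of some length $t\in[d,d+|\mathcal S|]$. Hence
$$m_\alpha\ge\alpha^t\bigl(m_\alpha+\pi_\circ^th_\alpha(s,\varepsilon_\circ I)\bigr),$$
so $h_\alpha(s,\varepsilon_\circ I)$ is bounded as $\alpha\nearrow1$. By Lemma 2.1(c), along a subsequence $h_\alpha$ converges locally uniformly on $\mathcal Z_\circ$, and $(1-\alpha)m_\alpha$ converges to some $\varrho^*$. Iterating the discounted Bellman equation $d$ times extends continuity and locally uniform convergence to $\mathcal Z$. The limit $f^*$ solves (3).

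Finally, $\mathcal T_{q,s}\preceq\Xi$ and (1) give
$$\widehat{\mathcal T}_qV\le V+\Delta_q+\varrho^*+\operatorname{Tr}(\Pi^*DD^{\mathsf T})-\operatorname{Tr}(R\Sigma).$$
Since $R\succ0$, this implies (4). ∎

Let $q^*$ be a minimizing rule in (3), and set $\rho_1=(1+\rho)/2$. A rule $q$ is *$K$-stable* if $\widehat{\mathcal T}_qV\le\rho_1V+K$. Under a policy made of such rules,
$$\mathbb E_zV(Z_t)\le\rho_1^tV(z)+K/(1-\rho_1). \tag{5}$$

### C. Structure of the covariance after an outage

Define
$$\Gamma_\infty=\sum_{i\ge0}A_-^iD_-D_-^{\mathsf T}(A_-^i)^{\mathsf T},\qquad\Omega=\operatorname{diag}(0,\Gamma_\infty^{-1}).$$
Call $\Sigma$ *$\eta$-diffuse* if $\Sigma\succeq\varepsilon_\circ I$, $\|\Sigma^{-1}-\Omega\|\le\eta$, and $\|\Sigma_{--}-\Gamma_\infty\|\le\eta$.

Fix $\theta\in(0,1)$ larger than $\min(|\mu|,|\mu|^{-1})$ for every eigenvalue $\mu$ of $A$ off the unit circle. Put $\epsilon_k=\theta^k$ if $A$ has no eigenvalue on the unit circle, and $\epsilon_k=1/k$ otherwise.

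**Lemma 3.1.** For $k\ge2d$, the matrix $\Xi^k(\Sigma)$ is $\eta$-diffuse with $\eta\lesssim\epsilon_k(1+\|\Sigma\|)$.

*Proof.* Let $G_m=\Xi^m(0)_{++}$ and $H=(A_+^d)^{\mathsf T}$. Lemma 2.1(b) gives
$$x^{\mathsf T}G_mx\ge\varepsilon_\circ\sum_{j<\lfloor m/d\rfloor}|H^jx|^2 .$$
Without unit eigenvalues, this yields $\|G_m^{-1}\|\lesssim\theta^{2m}$ for $m\ge d$.

In general, the component of $H^jx$ in a generalized eigenspace is $\mu^jy(j)$, where $|\mu|\ge1$ and $y$ is a vector polynomial of degree less than $d$. For every $j$,
$$y(0)=\sum_{i=1}^d(-1)^{i+1}\tbinom di\,y(ij).$$
Squaring and summing over $j\le l/d$ gives $\sum_{j\le l}|y(j)|^2\gtrsim(l+1)|y(0)|^2$. Hence $\|G_m^{-1}\|\lesssim1/m$. In both cases, $\|G_m^{-1}\|\lesssim\epsilon_k$ for $m\ge k/2$.

Let $P=\Xi^k(\Sigma)$ and $v=1+\|\Sigma\|$. Then $\|P_{++}^{-1}\|\lesssim\epsilon_k$ and $\|P_{--}-\Gamma_\infty\|\lesssim\epsilon_kv$. Moreover,
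$$P_{++}^{-1/2}P_{+-}=\sum_{i<k}P_{++}^{-1/2}A_+^iD_+\,(A_-^iD_-)^{\mathsf T}+P_{++}^{-1/2}A_+^k\Sigma_{+-}(A_-^k)^{\mathsf T}.$$
The matrices $P_{++}^{-1/2}A_+^iD_+$ and $P_{++}^{-1/2}A_+^k\Sigma_{++}^{1/2}$ have norm at most one. For $i\le k/2$, the inequality $P_{++}\succeq A_+^iG_{k-i}(A_+^i)^{\mathsf T}$ gives $\|P_{++}^{-1/2}A_+^i\|^2\lesssim\epsilon_k$. Since $\|A_-^i\|\lesssim\theta^i$, splitting the sum at $k/2$ gives
$$\|P_{++}^{-1/2}P_{+-}\|^2\lesssim\epsilon_kv .$$
Thus $\|P_{++}^{-1}P_{+-}\|\lesssim\epsilon_k\sqrt v$. The Schur complement $P_{--}-P_{-+}P_{++}^{-1}P_{+-}$ is $\succeq\varepsilon_\circ I$ and lies within $O(\epsilon_kv)$ of $\Gamma_\infty$. The block inversion formula completes the proof. ∎

A *word* $w$ is a finite string whose letters are losses or receptions $(q,s)$. Let $\mathcal T_w$ be the corresponding composition of the maps $\Xi$ and $\mathcal T_{q,s}$. Define
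$$\mathcal N_w=\{x\in E_+: C_{q,s}A^ix=0\text{ whenever the $i$th letter of $w$ is }(q,s)\},$$
$$\mu_w(\Sigma)=\max\{|x|^2:x\in\mathcal N_w,\ x^{\mathsf T}\Sigma^{-1}x\le1\}.$$

**Lemma 3.2.** For each $\ell$ there is $\kappa_\ell\ge1$, depending only on the model, such that the following hold for every word $w$ of length $\ell$ and every $\eta$-diffuse $\Sigma$ with $\eta\le1/\kappa_\ell$.

(a) If $\mathcal N_w\ne\{0\}$, then $\mu_w(\Sigma)\ge1/\eta$ and
$$\|A_+^{-\ell}\|^{-2}\mu_w(\Sigma)\le\|\mathcal T_w(\Sigma)\|\le\kappa_\ell\,\mu_w(\Sigma).$$

(b) If $\mathcal N_w=\{0\}$, then $\|\mathcal T_w(\Sigma)-\Sigma_w\|\le\kappa_\ell\eta$, where $\Sigma_w\succeq\varepsilon_\circ I$ depends only on $w$.

*Proof.* Let $x$ be the initial state and $\xi$ the vector of process noises during the word. With zero control, write the final state as $L_w(x,\xi)$, and the whitened received measurements as $O_w(x,\xi)$ plus independent standard noise. Gaussian conditioning gives
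$$\mathcal T_w(\Sigma)=L_w\bigl[\operatorname{diag}(\Sigma^{-1},I)+O_w^{\mathsf T}O_w\bigr]^{-1}L_w^{\mathsf T}. \tag{6}$$
If $\mathcal N_w=\{0\}$, the bracket remains invertible when $\Sigma^{-1}$ is replaced by $\Omega$. So (6) is Lipschitz in $\Sigma^{-1}$ near $\Omega$. This proves (b), with $\Sigma_w=\lim_k\mathcal T_w(\Xi^k(0))$.

For (a), the bound $\mu_w\ge1/\eta\ge1$ holds because $\Omega$ vanishes on $E_+$. By (6), $\|\mathcal T_w(\Sigma)\|$ is the maximum of $|L_w(x,\xi)|^2$ subject to
$$x^{\mathsf T}\Sigma^{-1}x+|\xi|^2+|O_w(x,\xi)|^2\le1 .$$
Taking $x\in\mathcal N_w$ and $\xi=0$ gives the lower bound.

Conversely, the constraint implies $|\xi|\le1$ and $|x_-|^2\le\|\Sigma_{--}\|\le\|\Gamma_\infty\|+1$. Hence $O_w(x_+,0)$ is bounded, so $x$ is within a bounded distance of some $y\in\mathcal N_w$. As $\Sigma^{-1}\preceq\varepsilon_\circ^{-1}I$, the quantity $y^{\mathsf T}\Sigma^{-1}y$ is bounded too. Therefore $|y|^2$ is at most a constant times $\mu_w(\Sigma)$. All these bounds depend only on $w$ and the model, and the upper bound follows. ∎

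In the next lemma it is essential that $\mathcal A$ does not depend on $K$.

**Lemma 3.3.** Under Assumption 3.2 there is a finite set $\mathcal A\subset\mathcal Z_\circ$, and for each $K$ a constant $\kappa(K)$, with the following property. Suppose $\kappa(K)\epsilon_kV(z)\le1$. Then under any Markov policy made of $K$-stable rules, some feasible path of length $k$ from $z$ ends in $\mathcal Z_\circ$ within distance $\kappa(K)\epsilon_kV(z)$ of $\mathcal A$.

*Proof.* Choose $\bar\kappa$ with $\|\Sigma\|/\bar\kappa\le V\le\bar\kappa(1+\|\Sigma\|)$. If $E_+=\{0\}$, set $\ell=0$. Otherwise, since $\|A_+^{-l}\|$ grows at most polynomially, we can choose $0=\ell_0<\dots<\ell_d=\ell$ with
$$4\bar\kappa^2\kappa_{\ell_i}\,\rho_1^{\ell_{i+1}-\ell_i}\le\|A_+^{-\ell_{i+1}}\|^{-2}. \tag{7}$$
Let $\mathcal A=\mathcal S\times\{\Sigma_w:|w|=\ell,\ \mathcal N_w=\{0\}\}$.

By enlarging $\kappa(K)$ we may assume that $k$ is large. Follow a feasible path that enters $\mathcal S_\circ$ within $|\mathcal S|$ steps and then loses every measurement until time $k-\ell$. By Lemma 3.1, the covariance $\Sigma$ at that time is $\eta$-diffuse with $\eta\lesssim\epsilon_kV(z)$. We may assume $\eta$ is as small as we wish in terms of $K$.

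Suppose the path has been continued by a word $w$ of length $\ell_i$ with $\mathcal N_w\neq\{0\}$, and put $\mu=\mu_w(\Sigma)$. At its end, $V\le2\bar\kappa\kappa_{\ell_i}\mu$. By (5), there is a feasible extension to a word $w'$ of length $\ell_{i+1}$ at whose end
$$V\le2\bar\kappa\kappa_{\ell_i}\rho_1^{\ell_{i+1}-\ell_i}\mu+K/(1-\rho_1).$$
If $\mathcal N_{w'}=\mathcal N_w$, then Lemma 3.2(a) also gives $V\ge\bar\kappa^{-1}\|A_+^{-\ell_{i+1}}\|^{-2}\mu$ there. With (7), this yields
$$1/\eta\le\mu\le2\bar\kappa\|A_+^{-\ell_{i+1}}\|^2K/(1-\rho_1),$$
which is false for small $\eta$.

So the dimension of $\mathcal N_w$ drops at each stage until it is zero, after which we continue the path arbitrarily. We obtain a feasible word of length $\ell$ with $\mathcal N_w=\{0\}$, and Lemma 3.2(b) applies. ∎

## IV. Relative Value Iteration

Fix $z_\circ\in\mathcal Z$. Starting from $\varphi_0=\widetilde\varphi_0\in\mathcal C$, the value iteration and the relative value iteration are
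$$\varphi_{n+1}=\min_q\{c_q+\widehat{\mathcal T}_q\varphi_n\}-\varrho^*, \tag{VI}$$
$$\widetilde\varphi_{n+1}=\min_q\{c_q+\widehat{\mathcal T}_q\widetilde\varphi_n\}-\widetilde\varphi_n(z_\circ). \tag{RVI}$$
Since $\widetilde\varphi_n=\varphi_n-\varphi_{n-1}(z_\circ)+\varrho^*$ for $n\ge1$, it suffices to study (VI). We call $(\varphi_n)$ an *orbit*. A minimizing rule $\mathfrak q_n$ in (VI) is the *rolling horizon* rule. Shifts of orbits are orbits, and solutions of (3) in $\mathcal C$ are constant orbits. The differences $g_n=\varphi_n-f^*$ satisfy
$$g_{n+1}=\min_q\{\Delta_q+\widehat{\mathcal T}_qg_n\}. \tag{8}$$

The following bounds are versions of those in [1, Theorem 4.1] and [11].

**Lemma 4.1.** For each orbit there is $K$ such that $|g_n|$ and $\Delta_{\mathfrak q_n}$ are at most $K(1+\rho^nV)$ for all $n$, and $\mathfrak q_n$ is $K$-stable for large $n$. Moreover,
$$|g_n(z')-g_n(z)|\lesssim V(z)\operatorname{dist}(z,z'),\qquad z,z'\in\mathcal Z_\circ. \tag{9}$$

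*Proof.* Adding a constant, assume $\varphi_0\ge0$, so that $-V\le g_0\lesssim V$. The upper bound on $g_n$ follows from $g_n\le\widehat{\mathcal T}_{q^*}^ng_0$ and (4). Induction using (4), (8) and $\Delta_q\ge0$ gives
$$g_n\ge-\rho^nV-b\sum_{i<n}\rho^i .$$
Since $\widehat{\mathcal T}_qV\lesssim V$ for all $q$, we get $\Delta_{\mathfrak q_n}=g_{n+1}-\widehat{\mathcal T}_{\mathfrak q_n}g_n\lesssim1+\rho^nV$. Stability then follows from (4). Finally, $\varphi_n(s,\Sigma)\ge\varphi_n(s,0)$ is bounded below uniformly in $n$, so (2) gives (9). ∎

The optimal $n$-step cost with terminal cost $\varphi_0$ is $v_n=\varphi_n+n\varrho^*$. Lemma 4.1 with $\varphi_0=0$ and equation (3) therefore show that $\varrho^*$ is the optimal average cost.

Let $\mathbb E^n_z$ denote expectation under the $n$-step optimal policy $Q_t=\mathfrak q_{n-1-t}(Z_t)$ of an orbit $\varphi$. This policy is admissible for any other orbit $\varphi'$, so
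$$(\varphi'_n-\varphi_n)(z)\le\mathbb E_z^n\bigl[(\varphi'_{n-t}-\varphi_{n-t})(Z_t)\bigr],\qquad t\le n. \tag{10}$$
If all the rules of both orbits are $K$-stable, then (5) and (10) give
$$\|\varphi'_n-\varphi_n\|_V\le\Bigl(1+\frac K{1-\rho_1}\Bigr)\|\varphi'_0-\varphi_0\|_V. \tag{11}$$
For $n\ge d$, the norm on the right may be taken over $\mathcal Z_\circ$.

We next show that along an optimal trajectory, at most times, $g'=\varphi'-f^*$ is nearly constant on the whole tree of continuations of logarithmic depth. Put
$$k_n=\Bigl\lfloor\frac{\log n}{2\log(1/\pi_\circ)}\Bigr\rfloor,\qquad T=\lfloor n/4\rfloor .$$
Take $K$ valid for both orbits, and let $\bar g'_m$ be $g'_m$ truncated to $[-K,K]$. Then $|g'_m-\bar g'_m|\le K\rho^mV$. For $t<T$ define
$$e_t(y)=\max\bigl|\bar g'_{n-t-i}(y')-\bar g'_{n-t}(y)\bigr| .$$
The maximum is over $i\le k_n$ and over the endpoints $y'$ of feasible paths of length $i$ that start at $y$ at time $t$, under the $n$-step policy of $\varphi$.

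**Lemma 4.2.** For all large $n$ and all $z$,
$$\frac1T\sum_{t<T}\mathbb E^n_z\,e_t(Z_t)\lesssim n^{-1/5}V(z).$$

*Proof.* The rules used before time $2T$ are $K$-stable, so $\mathbb E^n_zV(Z_t)\lesssim V(z)$ for $t\le2T$. By (8),
$$\mathbb E^n_z\sum_{t<2T}\Delta_{Q_t}(Z_t)=g_n(z)-\mathbb E_z^ng_{n-2T}(Z_{2T})\lesssim V(z).$$
Put $\Lambda_t=K+\bar g'_{n-t}(Z_t)\in[0,2K]$. Applying (8) to $g'$ gives
$$\Lambda_t-\mathbb E[\Lambda_{t+1}\mid Z_t]\le\xi_t:=\Delta_{Q_t}(Z_t)+\kappa\rho^{n/2}V(Z_t)$$
for a constant $\kappa$. Here $\xi_t\ge0$ and $\mathbb E\sum_{t<2T}\xi_t\lesssim V(z)$. Now
$$\begin{aligned}\mathbb E(\Lambda_{t+1}-\Lambda_t)^2&=\mathbb E\Lambda_{t+1}^2-\mathbb E\Lambda_t^2+2\mathbb E[\Lambda_t(\Lambda_t-\Lambda_{t+1})]\\&\le\mathbb E\Lambda_{t+1}^2-\mathbb E\Lambda_t^2+4K\,\mathbb E\xi_t .\end{aligned}$$
Hence $\sum_{t<2T}\mathbb E(\Lambda_{t+1}-\Lambda_t)^2\lesssim V(z)$.

A feasible path of length at most $k_n$ has probability at least $n^{-1/2}$. By the Cauchy–Schwarz inequality,
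$$e_t(Z_t)^2\le n^{1/2}k_n\sum_{u=t}^{t+k_n-1}\mathbb E\bigl[(\Lambda_{u+1}-\Lambda_u)^2\mid Z_t\bigr].$$
Thus $T^{-1}\sum_{t<T}\mathbb E\,e_t(Z_t)^2\lesssim k_n^2n^{-1/2}V(z)$. Take square roots and use $V\ge1$. ∎

If $A$ has no eigenvalue on the unit circle, put
$$\omega_n=n^{-\beta},\qquad\beta=\min\Bigl\{\frac15,\ \frac{\log\theta}{2\log\pi_\circ}\Bigr\}.$$
Otherwise put $\omega_n=1/\log n$. We can now state the main result.

**Theorem 4.1.** Let Assumptions 3.1 and 3.2 hold, and let $\tau=\operatorname{lcm}(1,\dots,|\mathcal A|)$. For every $\varphi_0\in\mathcal C$ the following hold.

(a) $\|\varphi_{n+\tau}-\varphi_n\|_V=O(\omega_n)$.

(b) There is an orbit with $\psi_{n+\tau}=\psi_n$ and $\|\varphi_n-\psi_n\|_V\to0$. In particular, (RVI) converges along each residue class modulo $\tau$.

(c) Fix an integer $\bar\tau\ge\tau$. Let $j_n(z)$ be the least minimizer of $v_{n+j+1}(z)-j\,v_n(z_\circ)/n$ over $0\le j<\bar\tau$, and set $\hat q_n(z)=\mathfrak q_{n+j_n(z)}(z)$. For large $n$ this rule is $K$-stable, and uniformly in $z$,
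$$0\le J^{\hat q_n}(z)-\varrho^*=O(\omega_n).$$

(d) Any two solutions $f,f'\in\mathcal C$ of (3) satisfy $\sup_{\mathcal Z}(f-f')=\max_{\mathcal A}(f-f')$.

Computing $\hat q_n$ does not require knowledge of $\varrho^*$.

*Proof.* We first derive an estimate used in (a) and (d). Consider a base orbit, which defines $\mathbb E_z^n$, and finitely many orbits $\varphi^j$. Given $z$ and large $n$, Lemma 4.2 provides $t<T$ with
$$\sum_j\mathbb E_z^n\,e^j_t(Z_t)\lesssim n^{-1/5}V(z).$$
Put $m=n-t$. For each value $y$ of $Z_t$ and each $i\in\{k_n-|\mathcal A|,\dots,k_n\}$, there is $a_i(y)\in\mathcal A$ such that
$$|\bar g^j_m(y)-\bar g^j_{m-i}(a_i(y))|\le e^j_t(y)+O(\epsilon_iV(y))\qquad\text{for all }j.$$
If $\kappa(K)\epsilon_iV(y)\le1$, this follows from Lemma 3.3 and (9). Otherwise it holds for any choice of $a_i(y)$, because $|\bar g^j|\le K$. Since $\epsilon_i\lesssim\omega_n$, removing the truncation gives
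$$\mathbb E^n_z\,\mathcal E(Z_t)\lesssim\omega_nV(z),\qquad\mathcal E(y):=\max_{i,j}|g^j_m(y)-g^j_{m-i}(a_i(y))|. \tag{12}$$

(a) Take $\varphi^j_n=\varphi_{n+j}$ for $0\le j\le\tau$. For each $y$, two of the $|\mathcal A|+1$ points $a_i(y)$ coincide, say $a_i=a_{i+h}$ with $1\le h\le|\mathcal A|$. For $0\le j\le\tau-h$, both $g_{m+j}(y)$ and $g_{m+j+h}(y)$ are then within $\mathcal E(y)$ of $g_{m+j-i}(a_i)$. As $h$ divides $\tau$,
$$|\varphi_{m+\tau}(y)-\varphi_m(y)|\le2\tau\,\mathcal E(y).$$
With base orbit $\varphi^0$, (10) and (12) give $\varphi_{n+\tau}-\varphi_n\lesssim\omega_nV$. With base orbit $\varphi^\tau$ they give the opposite bound.

(b) By (9) and the Arzelà–Ascoli theorem, every subsequence of $(g_{n-d})$ has a further subsequence that converges locally uniformly on $\mathcal Z_\circ$. Since $|g_n|/V\le K/V+K\rho^n$, it is Cauchy in the $V$-norm on $\mathcal Z_\circ$. Applying (11) for $d$ steps shows that $(\varphi_n)$ is relatively compact in the $V$-norm on $\mathcal Z$.

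Let $\psi_0\in\mathcal C$ be a limit point of $(\varphi_{n\tau})$. One step of (VI) is Lipschitz in the $V$-norm, so by (a) the orbit of $\psi_0$ is $\tau$-periodic. By periodicity and Lemma 4.1, all its rules are $K$-stable after enlarging $K$. For large $n$, (11) gives
$$\sup_{t\ge0}\|\varphi_{n\tau+t}-\psi_t\|_V\lesssim\|\varphi_{n\tau}-\psi_0\|_V .$$
The right side tends to zero along a subsequence, which proves (b).

(c) Stability is a pointwise inequality, so $\hat q_n$ inherits it. Let $u=\min_{0\le j<\bar\tau}\varphi_{n+j+1}$. Since $v_n(z_\circ)/n=\varrho^*+O(1/n)$,
$$\varphi_{n+j_n(z)+1}(z)\le u(z)+O(1/n).$$
Also $u\le\varphi_{n+j}+O(\omega_n)V$ for $0\le j<\bar\tau$. This is immediate for $j\ge1$ and follows from (a) for $j=0$. Therefore
$$c_{\hat q_n}+\widehat{\mathcal T}_{\hat q_n}u\le\varrho^*+u+O(\omega_n)V .$$
Average this along the chain controlled by $\hat q_n$, using (5) and the fact that $u$ is bounded below.

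(d) Apply (10) and (12) to the constant orbits $f$ and $f'$, with $f'$ as the base orbit. This gives
$$(f-f')(z)\le\max_{\mathcal A}(f-f')+O(\omega_n)V(z).$$
Let $n\to\infty$. ∎

### A. Scalar Structures

Part (a) of the next theorem transplants a familiar finite-state phenomenon [10]. Part (b) has no finite-state counterpart, by [8].

**Theorem 4.2.** Each of the following occurs, for some $\varphi_0\in\mathcal C$, in a system with a stable scalar plant, two network states and two queries that satisfies Assumptions 3.1, 3.2 and [1, Assumption 4.1].

(a) Neither (VI) nor (RVI) converges, and $J^{\mathfrak q_n}-\varrho^*=1/6$ for all $n$.

(b) For a prescribed $\gamma\in(0,\frac12]$, $\|\varphi_n-\psi_n\|_V\gtrsim n^{-\gamma}$. For no $\tau$ is $\|\varphi_{n+\tau}-\varphi_n\|_V=O(n^{-2})$. Moreover, $J^{\mathfrak q_n}(s,0)-\varrho^*\ge n^{-\kappa}$ for some $\kappa$ and all large $n$.

*Proof.* Let $A^2=\frac12$, and let $B,C,R,M$ and both noise variances equal one. Then $\widetilde\Pi>0$, $\Xi(\Sigma)=1+\Sigma/2$, and $\mathcal T=\Xi/(1+\Xi)$. The interval $[0,2]$ is invariant. Let $\mathcal S=\{0,1\}$, with the following queries.

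- Query $0$ is free, has loss rate $\lambda_0$, and flips the network state.
- Query $1$ costs $\sigma$, has loss rate $\lambda_1\in(0,\lambda_0]$, and flips the state with probability $\frac12$.

Assumptions 3.1 and 3.2 are clear. From any state and under any policy, the path of flips and receptions is feasible and accumulates at $(0,\bar\Sigma)$, where $\bar\Sigma$ is the fixed point of $\mathcal T$. So [1, Assumption 4.1] holds.

Let $L_i$ be the covariance kernel with loss rate $\lambda_i$. Let $f(\Sigma)$ be given by Theorem 3.1 for a static network with query $0$ alone. We have $\Xi'=\frac12$ and $0\le\mathcal T'\le\frac18$. Hence the slopes of the discounted value functions, and of $f$, lie in $[\widetilde\Pi,2\widetilde\Pi]$. The slopes of $\Phi=f\circ\Xi-f\circ\mathcal T$ then lie in $[\widetilde\Pi/4,\widetilde\Pi]$.

Suppose $\Delta:=\sigma-(\lambda_0-\lambda_1)\Phi$ is nonnegative on $[0,2]$. Then $f$ solves (3) there. Take $\varphi_0=f+\mathbb 1\{s=1\}$. By induction, on $[0,2]$,
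$$\varphi_n=f+u_n\mathbb 1\{s+n\text{ odd}\},\qquad u_0=1,\qquad u_{n+1}=\min\{L_0u_n,\ \Delta+\tfrac12L_1u_n\}. \tag{13}$$

(a) Let $\lambda_1=\lambda_0$ and $\sigma=\frac14$. Then (13) holds for all $\Sigma$, and $u_n=\frac12+2^{-n-1}$. So $\varphi_n(1,\Sigma)-\varphi_n(0,\Sigma)$ oscillates, and neither iteration converges. The rule $\mathfrak q_n$ uses query $1$ in exactly one network state. That state has stationary probability $\frac23$, so the excess cost is $\frac16$.

(b) Let $\lambda_0=2^{-1/\gamma}$, $\lambda_1=\lambda_0/2$ and $\sigma=(\lambda_0-\lambda_1)\Phi(2)$. Then $\Delta(\Sigma)$ is comparable to $2-\Sigma$ on $[0,2]$, and each loss halves $2-\Sigma$. The sequence $\bar u_n=\sup_{[0,2]}u_n$ is nonincreasing, and (13) gives
$$\bar u_{n+j+1}\le(1-\lambda_0^j)\bar u_n+\lambda_0^j\bigl(O(2^{-j})+\bar u_n/2\bigr).$$
Its limit is thus $O(2^{-j})$ for every $j$. Hence $u_n\to0$, and $\psi_n=f$ on $[0,2]$.

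On the other hand, (13) gives $u_n\ge\mathbb E\min\{1,\min_{t<n}\Delta(\Sigma_t)\}$ for the chain with kernel $L_0$. Take $j=\lceil\gamma\log_2(2n)\rceil$. With probability at least $1-n\lambda_0^j\ge\frac12$, the first $n$ steps contain no run of $j$ losses. Since $\mathcal T<1$, it follows that $u_n\gtrsim n^{-\gamma}$ on $[0,1]$. This proves the first claim. The second follows because a residual $O(n^{-2})$ would sum to $u_n(0)=O(1/n)$.

Finally, $L_1\le\frac43L_0$, so on $[0,2]$
$$L_0u_n-\tfrac12L_1u_n\ge\tfrac13L_0u_n\gtrsim n^{-\gamma}.$$
Take $j=\lceil\gamma\log_2n\rceil+j_0$ with $j_0$ a large constant. Consider the path with one reception and then $j+1$ losses, along which the network flips at every step. It is feasible from every state. At one of its last two states, $\mathfrak q_n$ uses query $1$, and there $\Delta\gtrsim2^{-j}$. The excess cost is the long-run mean of $\Delta\,\mathbb 1\{Q_t=1\}$, so it is $\gtrsim(\pi_\circ/2)^j$. This is at least a negative power of $n$. ∎

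## V. Sensor-Dependent Loss Rates

When the error is very large, reliability dominates the choice of a sensor. We use this to force different trajectories onto the same word. For a network state $s_\circ$, write $b_q(s)=\lambda(s_\circ,q)\,p_q(s_\circ,s)$.

**Assumption 5.1.** There are $s_\circ\in\mathcal S$ and $q_\circ\in\mathbb Q$ such that:

(i) $b_{q_\circ}(s_\circ)>0$, and every $q\ne q_\circ$ satisfies $b_q\ge b_{q_\circ}$ and $b_q(s_\circ)>b_{q_\circ}(s_\circ)$;

(ii) $C_\circ=C_{q_\circ,s_\circ}$ is injective on each $E_r$, $r\ge1$.

Part (i) implies Assumption 3.2. For a static network it says that $0<\lambda_{q_\circ}<\lambda_q$ for all $q\neq q_\circ$. For diagonalizable $A$, part (ii) is the non-degeneracy condition of [3] on $E_+$.

Call $\Sigma$ *$\delta$-concentrated* if, for some $r\ge1$,
$$1+\operatorname{Tr}\Sigma-\operatorname{Tr}_r\Sigma\le\delta\operatorname{Tr}_r\Sigma .$$

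**Lemma 5.1.** Under Assumption 5.1, for each orbit there are $\delta\in(0,1)$ and $n_1$ with the following property. If $\Sigma$ is $\delta$-concentrated, then $q^*$ and all $\mathfrak q_n$ with $n\ge n_1$ select $q_\circ$ at $(s_\circ,\Sigma)$.

*Proof.* By (1), $x^{\mathsf T}\Pi^*x$ is a strict Lyapunov function for $A$ on the unobservable subspace of $(\widetilde\Pi,A)$. That subspace therefore lies in $E_-$. Iterating (3) and keeping only the path of losses at $s_\circ$, we obtain, for every $\Gamma\succeq0$,
$$f^*(s_\circ,\Gamma)+d\varrho^*\ge\sum_{t<d}\pi_\circ^t\operatorname{Tr}\bigl(\widetilde\Pi A^t\Gamma(A^t)^{\mathsf T}\bigr)\gtrsim\operatorname{Tr}\Gamma_{++}.$$

Let $\Sigma$ be $\delta$-concentrated on $E_r$, and put $x=\operatorname{Tr}_r\Sigma\ge1/\delta$. By (ii), there is a matrix $G$ such that $I-GC_\circ$ vanishes on $E_r$. Comparing the Kalman gain with $G$ gives $\operatorname{Tr}\mathcal T_{q_\circ,s_\circ}(\Sigma)\lesssim\delta x$. For $q\ne q_\circ$, part (i) and $f^*\ge0$ now give
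$$\Delta_q\ge\Delta_q-\Delta_{q_\circ}\ge\bigl(b_q(s_\circ)-b_{q_\circ}(s_\circ)\bigr)f^*(s_\circ,\Xi(\Sigma))-O(\delta x).$$
The right side is $\gtrsim x$ once $\delta$ is small. On the other hand, $\Delta_{q^*}=0$, and Lemma 4.1 gives $\Delta_{\mathfrak q_n}\lesssim(\delta+\rho^n)x$. The claim follows. ∎

**Lemma 5.2.** In the setting of Lemma 5.1, there are a finite set $\mathcal A'\subset\mathcal Z_\circ$ and a constant $\kappa$ with the following property. Consider two Markov policies made of the rules named there, started at $y$ and $y'$. Suppose that
$$\eta:=\kappa\,\epsilon_k\bigl(V(y)+V(y')\bigr)\le1 .$$
Then they have feasible paths, of a common length at most $k$, that end in $\mathcal Z_\circ$ within $\eta$ of the same point of $\mathcal A'$.

*Proof.* For $\Gamma\succeq0$ put $x_r(m)=\operatorname{Tr}_r(A^m\Gamma(A^m)^{\mathsf T})$. Call $m$ *bad* for $\Gamma$ if, for some $r>r'\ge1$, both $x_r(m)$ and $x_{r'}(m)$ are nonzero and their ratio lies in $[\delta/2d,\,2d/\delta]$. In $j$ steps this ratio is multiplied by at least
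$$\|(A|_{E_r})^{-j}\|^{-2}\,\|(A|_{E_{r'}})^j\|^{-2},$$
which tends to infinity with $j$. So at most $m_0$ integers are bad, where $m_0$ does not depend on $\Gamma$.

If $m$ is not bad, the other $x_{r'}(m)$ sum to at most $\delta/2$ times the largest one. Therefore, given bounds on $m$ and $\|\Gamma_{--}\|$, the matrix $\Xi^m(\Gamma)$ is $\delta$-concentrated whenever $m$ is not bad and $\|\Gamma\|$ is large enough.

We build a tree of words, rooted at the empty word. If $\mathcal N_w=\{0\}$, then $w$ is a leaf. Otherwise fix a nonzero $x\in\mathcal N_w$. The component of $A^tx$ of largest modulus eventually dominates, so (ii) gives $m_w$ with $C_\circ A^tx\ne0$ for all $t\ge m_w$. The children of $w$ are obtained by appending $m\in[m_w,m_w+2m_0]$ losses and then one reception $(q_\circ,s_\circ)$. The dimension of $\mathcal N_w$ drops from parent to child, so the tree is finite. Let $\ell'$ be its greatest word length, and let $\mathcal A'=\{(s_\circ,\Sigma_w):w\text{ is a leaf}\}$.

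Lead both paths to $s_\circ$, and keep them there, losing all measurements, until time $k-\ell'$. By Lemma 3.1 both covariances are then $O(\eta/\kappa)$-diffuse.

Suppose both paths have since followed a word $w$ of the tree that is not a leaf. The stable blocks of the two covariances are bounded, since $\mathcal T_w\preceq\Xi^{|w|}$. By Lemma 3.2(a), the norms of the covariances are as large as we wish if $\kappa$ is large. Choose $m\in[m_w,m_w+2m_0]$ that is bad for neither. A run of $m$ losses at $s_\circ$ is feasible whatever the queries, and after it both policies select $q_\circ$ by Lemma 5.1. Both paths can therefore follow the same child of $w$ while staying at $s_\circ$. They reach a common leaf, and Lemma 3.2(b) applies. ∎

**Theorem 5.1.** Under Assumptions 3.1 and 5.1, the solution of (3) in $\mathcal C$ is unique up to an additive constant. For each $\varphi_0\in\mathcal C$ there is a constant $g_\infty$ such that
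$$\|\varphi_n-f^*-g_\infty\|_V,\qquad\|\widetilde\varphi_n-f^*+f^*(z_\circ)-\varrho^*\|_V,\qquad\sup_zJ^{\mathfrak q_n}(z)-\varrho^*$$
are all $O(\omega_n)$.

*Proof.* Run $Z$ from $z$ under the $n$-step policy of $\varphi$, and independently run $Z'$ from $z'$ under $q^*$. By (10),
$$g_n(z')-g_n(z)\le\mathbb E\bigl[g_{n-t}(Z'_t)-g_{n-t}(Z_t)\bigr].$$
Apply Lemma 4.2 to $g$ along each chain, with base orbits $\varphi$ and $f^*$. This gives a common $t<T$ with
$$\mathbb E\bigl[e_t(Z_t)+e'_t(Z'_t)\bigr]\lesssim n^{-1/5}\bigl(V(z)+V(z')\bigr).$$
For all $y,y'$, Lemma 5.2 and (9) give
$$|\bar g_{n-t}(y')-\bar g_{n-t}(y)|\le e_t(y)+e'_t(y')+O(\epsilon_{k_n})\bigl(V(y)+V(y')\bigr).$$
As before, this is trivial when the smallness condition of the lemma fails. Hence $g_n(z')-g_n(z)\lesssim\omega_n(V(z)+V(z'))$, and so
$$\|g_n-g_n(z_\circ)\|_V\lesssim\omega_n .$$

Compare the shifted orbit with the constant orbit $f^*+g_n(z_\circ)$ using (11). This gives $\|g_{n+t}-g_n(z_\circ)\|_V\lesssim\omega_n$ for all $t$. Thus $g_n(z_\circ)$ converges at rate $\omega_n$ to some $g_\infty$, and the first two bounds follow. The third is the proof of Theorem 4.1(c) with $\tau=\bar\tau=1$. Uniqueness follows by taking $\varphi_0$ to be a solution. ∎

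**Corollary 5.1.** Consider a static network with $0<\lambda_{q_\circ}<\lambda_q$ for all $q\ne q_\circ$, and let Assumption 3.1 hold. The conclusions of Theorem 5.1 hold in each of the following cases.

(a) $C_\circ$ has at least two rows, and $(A,C_\circ)$ lies outside a fixed Lebesgue null set.

(b) $(C_\circ,A)$ is detectable, and the eigenvalues of modulus at least one are real, simple and of distinct moduli.

*Proof.* For almost every $A$, the eigenvalues are simple and only conjugate ones share a modulus. Then $\dim E_r\le2$, and almost every $C_\circ$ with at least two rows is injective on each $E_r$. In case (b), each nonzero $E_r$ is spanned by an eigenvector, which $C_\circ$ does not annihilate. ∎

### A. Rotational Structures

Without Assumption 5.1, the plant alone can produce periodicity and non-uniqueness.

**Theorem 5.2.** For every $m\ge2$ there is a planar system with a static network, satisfying Assumptions 3.1 and 3.2, and an orbit for which $\|\varphi_{n+\tau}-\varphi_n\|_V\to0$ only if $m$ divides $\tau$. There is also such a system for which (3) has two solutions in $\mathcal C$ whose difference is not constant.

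*Proof.* Let $\zeta=\pi/2m$, $\sigma=\sin^2\zeta$, and $u_j=(\cos j\zeta,\sin j\zeta)^{\mathsf T}$ for $0\le j<2m$. Sensor $j$ measures $u_j^{\mathsf T}X$ at no cost, with noise variance $\nu\le\frac13$ and loss rate $\lambda=\frac18$. Let $B=DD^{\mathsf T}=R=M=I$, and let $A$ be twice the rotation by $\phi\in\{0,\zeta\}$. Then $\widetilde\Pi=\tilde\pi I$ with $\tilde\pi>0$.

Start from zero covariance and measure two orthogonal axes that rotate with the plant, switching after each reception. The variances are $O(4^i)$, where $i$ is the time since the last reception but one. Since $4\lambda<1$, Assumption 3.1 holds and $\varrho^*$ is bounded uniformly in $\nu$. The constants below do not depend on $\nu$.

The solution constructed in Theorem 3.1 satisfies $f^*(0)=0$ and is invariant under rotation by $\zeta$. So $h(x)=f^*(xu_ju_j^{\mathsf T})$ does not depend on $j$. Equation (3) at $0$ gives $\lambda f^*(I)\le\varrho^*$, so $h(x)\lesssim x$ for $x\ge1$. By (3), $f^*-\tilde\pi\operatorname{Tr}$ is nondecreasing.

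We also have $\Xi(\Sigma+\nu I)\preceq(1+4\nu)\Xi(\Sigma)$, and by concavity the same inequality holds after a measurement update. Lemma 2.1(c) and (3) then give
$$f^*(\Sigma+\nu I)\le f^*(\Sigma)+2\tilde\pi\nu+4\nu\bigl(f^*(\Sigma)+\varrho^*\bigr). \tag{14}$$

Let $\mathcal K$ be the set of covariances whose axes are among the $u_j$ and whose eigenvalues satisfy $y\ge2x+\frac13$. At a point of $\mathcal K$, the predicted covariance has eigenvalues $x'\ge1$ and $y'\ge2x'+\frac13$. Consider the two kinds of query.

- Measuring its major axis leaves a covariance in $\mathcal K$ that is $\preceq x'u_ju_j^{\mathsf T}+\nu I$ for some $j$. By (14), its value is at most $h(x')+O(\nu x')$.
- Any other sensor makes an angle $\zeta'$ with the major axis, where $\sin^2\zeta'\ge\sigma$. Even without noise, it leaves along some $u_j$ the variance
$$\frac{x'y'}{y'\cos^2\zeta'+x'\sin^2\zeta'}\ge x'(1+\sigma/2).$$
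The resulting value is at least $h(x')+\tilde\pi\sigma x'/2$.

Fix $\nu<\sigma$ small. Then on $\mathcal K$ the rule $q^*$ measures the major axis and leaves $\mathcal K$ invariant, and all other queries have $\Delta_q\ge\delta_0$ for some $\delta_0>0$.

Let $\chi=\min\{1,\Sigma_{11},\Sigma_{22}\}$ and $\varphi_0=f^*+\delta_0\chi$. By (8), $0\le g_n\le\delta_0$ everywhere, and hence $g_n=\delta_0\widehat{\mathcal T}^n_{q^*}\chi$ on $\mathcal K$. Under $q^*$ the pair of axes turns by $\phi$ at each step, and $\chi=1$ after a loss. For $n\ge1$ we conclude that
$$\begin{aligned}g_n&\le\delta_0\bigl(\lambda+(1-\lambda)\nu\bigr)&&\text{if the covariance at time $n$ is diagonal},\\ g_n&\ge\delta_0\bigl(\lambda+(1-\lambda)\sigma\bigr)&&\text{otherwise}.\end{aligned} \tag{15}$$
If $\phi=\zeta$ and the initial covariance in $\mathcal K$ is diagonal, the first case occurs exactly when $m$ divides $n$. This proves the first assertion.

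If $\phi=0$, the diagonal and the non-diagonal parts of $\mathcal K$ are each invariant under $q^*$. Let $\psi$ be the limit orbit from Theorem 4.1. The orbit starting at $\min_n\psi_n$ is nonincreasing, so by Theorem 4.1(b) it converges to a solution $f\in\mathcal C$ of (3). The bounds $0\le g\le\delta_0$ and (15) are preserved by limits, by minima and by (8). Hence $f-f^*$ is not constant. ∎

## VI. Conclusion

Long outages give the scheduling problem a finite skeleton. Under the standing hypotheses, their possibility makes value iteration asymptotically periodic and yields near-optimal stationary schedules with an explicit rate. A most reliable sensor that is non-degenerate removes the period. The analogy with finite MDPs does not extend to the speed of convergence, which can be slower than any prescribed power of $n$. Two questions remain open here: whether a finite period exists when outages can be bounded, and whether the logarithmic rate can be improved for plants with eigenvalues on the unit circle.
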